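# Two-Stage Regression Is Inefficient for Almost Every Hidden Markov Model, Whatever the Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms for dynamical systems can be written as two-stage instrumental regressions on features of the past and the future. We ask whether some choice of features makes them as accurate as maximum likelihood. For linear Gaussian systems, canonical variates are such a choice. We show that hidden Markov models behave differently. For almost every HMM with at least as many symbols as states, the asymptotic variance of every estimated emission probability exceeds the Cramér–Rao bound by a positive amount that does not depend on the features. This holds for least-squares first stages on nonlinear features of any window length, even features designed from the true model. For general estimands the loss is unbounded, already on well-conditioned two-state models. The underlying moment condition loses nothing: when each equation receives its own instrument, one linear solve attains the bound.

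## 1 Introduction

Spectral algorithms [1] replace likelihood maximization by linear algebra, and they are generally believed to need more data as a result. Hefny, Downey and Gordon [2] attribute this to a tension between solving for the model in closed form and estimating it efficiently. They recast the algorithms as two-stage regression. The first stage (S1) predicts features of the future from features of the past, and the second (S2) fits a linear operator $W$ to these predictions. The user is free to choose the features, and their experiments show that richer history features help.

How much can this freedom achieve? A method that counts only triples of symbols clearly discards information. Features, however, may read the entire past and future, and may be the exact forward and backward filters of the true system. In the linear Gaussian case this is enough: subspace identification with canonical variates is asymptotically equivalent to maximum likelihood [3].

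We show that for HMMs it is not enough. Two-stage regression is robust to a certain violation of the Markov property, whichever features it uses, and efficient estimators almost never share this robustness. We then show that a more general instrument removes the loss while keeping the estimating equations linear.

Sec. 2 defines the estimators and the benchmark, and Sec. 3 reviews earlier work. Sec. 4 states the lower bound and gives the efficient estimator. Sec. 5 treats two examples, in one of which the loss is unbounded. Proofs are in the appendix.

## 2 A framework for comparing spectral algorithms

We observe $o_1,\dots,o_N$ from a stationary HMM with $d\ge2$ states and $n\ge d$ symbols. The hidden state is $s_t$, with transition probabilities $T(i'\mid i)$ and stationary law $\pi$, and the emission probabilities are $O(x\mid i)$. Unless stated otherwise, $T$ and $O$ have positive entries and rank $d$. The observable operators are $B_x=T\,\mathrm{diag}(O(x\mid\cdot))$.

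Spectral algorithms fit a $d$-dimensional predictive state representation (PSR). Any tuple $B'$ near $B$ has positive entries and defines a stationary process
$$P_{B'}(x_1\cdots x_m)=\mu^{-m}\,l^\top B'_{x_m}\cdots B'_{x_1}r .$$
Here $\mu$ is the leading eigenvalue of $\sum_xB'_x$, and $l,r$ are its eigenvectors, with $l^\top r=1$. An *estimand* $\varphi$ is a smooth function of the operators, defined near the truth and invariant under rescaling and change of basis. Probabilities of words are estimands. So is $O(x\mid j)$ when the numbers $O(x\mid i)$ are distinct, because it is then a simple eigenvalue of $B_x(\sum_yB_y)^{-1}$. This is the usual way to recover emissions [1, 4].

The model has convenient coordinates. Let $\psi^\circ(o)\in\mathbb R^d$ be the indicator vector of a partition of the alphabet for which $\Gamma=(\mathbb E[\psi^\circ(o_t)\mid s_t=i])_i$ is invertible. One exists because $d-1$ rows of $O$, together with $1^\top$, form a basis. Write $\psi^\circ_t=\psi^\circ(o_t)$ and $W_x=\Gamma B_x\Gamma^{-1}$. The moment condition of [2] reads
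$$\mathbb E\big[1\{o_t=x\}\psi^\circ_{t+1}-W_x\psi^\circ_t\ \big|\ o_{<t}\big]=0 .\tag{1}$$
Nearby PSRs are parametrized by the affine space
$$\mathcal W=\Big\{W:\ \sum_x\psi^\circ(x)1^\top W_x=I\Big\},\qquad p=\dim\mathcal W=d^2(n-1).$$
The Fisher information per observation, $\mathcal I$, is nonsingular in these coordinates (Appendix B.1). The **Cramér–Rao bound** is $V^*(\varphi)=\nabla\varphi^\top\mathcal I^{-1}\nabla\varphi$. It is the bound for the PSR model, so the benchmark uses no more knowledge than the spectral algorithm does.

Call a function of a sequence *Hölder* if, for some $C$ and $\rho<1$ and every $L$, it is uniformly within $C\rho^L$ of a function of times $-L,\dots,L$.

**Definition 1 (Two-stage estimator).** Choose Hölder feature vectors $h_t=h(\dots,o_{t-2},o_{t-1})$ and $\psi_t=\psi(o_t,o_{t+1},\dots)$ of any finite dimensions. Let $\hat\Sigma$ and $\hat\Sigma_x$ be the sample means of $\psi_th_t^\top$ and $1\{o_t=x\}\psi_{t+1}h_t^\top$. Let $\hat U,\hat M$ be data-dependent matrices with $d$ columns that converge in probability to $U,M$, where $U^\top\mathbb E[\psi_th_t^\top]M$ is invertible. The estimate is
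$$\hat B_x=\hat U^\top\hat\Sigma_x\hat M\,(\hat U^\top\hat\Sigma\hat M)^{-1}.\tag{2}$$

The features may depend on the true model. Every function of a finite window is allowed, and so are the exact filters. Windows that overrun the sample are padded arbitrarily, which changes the means by $O(1/N)$. Appendix A shows that (2) includes the algorithm of [2] with least-squares or ridge S1, and the algorithm of [1]. Each such estimator is asymptotically normal, and we write $V(\varphi)$ for the variance of the limit law of $\sqrt N(\varphi(\hat B)-\varphi(B))$.

Some restriction on S1 is necessary for a lower bound, since an arbitrary S1 could run maximum likelihood internally and pass its answer to S2. First stages that are nonlinear in their parameters, such as logistic regression, are outside Definition 1.

## 3 Related Work

The closest work is on the linear Gaussian problem. Bauer [3] proved that, without exogenous inputs, canonical variate subspace identification is asymptotically equivalent to Gaussian maximum likelihood, as Larimore had conjectured. Andersson and Rydén [5] applied linear subspace methods to HMMs and left the minimization of their asymptotic variance open.

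For discrete processes, the efficiency sharpening algorithm of Jaeger, Zhao and Kolling [6] repeatedly redesigns the future features to reduce variance. Tran, Kim and Doshi-Velez [7] weight the moments of triples optimally, which gives efficiency relative to those moments. We know of no earlier lower bound above Cramér–Rao that holds over all features.

Efficient estimation of HMMs is known to be possible, by maximum likelihood [8] or by a Newton step from a moment estimate. Mattila et al. [9] analyze the latter for known emissions. Our positive result adds that the linear condition (1) already carries all the information, and it gives the instrument that extracts it. It belongs to the theory of optimal instruments for multiperiod moment conditions, developed by Hansen [10] and by Hansen, Heaton and Ogaki [11]. That theory finds the best estimator among instrumental ones, which need not be efficient in a parametric model.

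We use three standard tools: projection of influence functions onto a tangent space [12], analyticity of filters by complex contraction [13], and thermodynamic formalism [14, 15].

## 4 Theoretical Analysis

Our main result says that no choice of features closes the gap.

**Theorem 2.** *Let $n\ge d\ge2$. For Lebesgue-almost every $(T,O)$ there is a constant $c>0$ such that, for every symbol $x$, every state $j$ and every two-stage estimator,*
$$V\big(O(x\mid j)\big)\ \ge\ V^*\big(O(x\mid j)\big)+c .$$

The constant depends only on the HMM, so the gap persists as the windows lengthen or the number of features grows. Its source is the following robustness property.

**Proposition 3.** *Let the emissions be as above, but let the hidden process be any stationary process whose past and future are independent given $s_t=i$, for each $i\ne j$. For any features, let $B^\infty$ be (2) evaluated at the population moments. If $\sum_yB^\infty_y$ is invertible, then $O(x\mid j)$ is an eigenvalue of $B^\infty_x(\sum_yB^\infty_y)^{-1}$.*

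*Proof.* Put $\chi(o)=1\{o=x\}-O(x\mid j)$. Then
$$\mathbb E[\chi(o_t)\psi_{t+1}h_t^\top]=\sum_{i\ne j}\pi_i\,\mathbb E[\chi(o_t)\mid i]\ \mathbb E[\psi_{t+1}\mid i]\ \mathbb E[h_t\mid i]^\top,$$
where the conditioning is on $s_t=i$. This has rank at most $d-1$, so $B^\infty_x-O(x\mid j)\sum_yB^\infty_y$ is singular. ∎

Thus spectral algorithms recover the emissions of state $j$ even when the time spent in $j$ is not geometric. To prove Theorem 2, we show that the efficient estimator responds to first order to one such change in the hidden process. The response is a ratio of analytic functions of $(T,O)$, so one nonzero example for each $(d,n)$ suffices.

In (2), the same instrument $\hat M^\top h_t$ multiplies every row of (1). We now lift this restriction. For a past $\eta$, let $\ell(\eta,x)=\nabla\log P_W(x\mid\eta)\in\mathbb R^p$ be the score. For a word $w=x_1\cdots x_m$, put $W_w=W_{x_m}\cdots W_{x_1}$ and $\ell(\eta,w)=\ell(\eta x_1\cdots x_{m-1},x_m)$. Define the $p\times d$ matrices
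$$G(\eta)=\sum_{m\ge1}\sum_{|w|=m}\ell(\eta,w)\,1^\top W_w,\qquad z_x(\eta)=\ell(\eta,x)1^\top+G(\eta x).\tag{3}$$
Here $G$ acts as a value function: $G(\eta)q$ is the expected total future score when the filter has seen $\eta$ but the future is generated from the predictive state $q$. The estimator has three steps.

- **Pilot.** Compute $\tilde W$ from the first $\lfloor\sqrt N\rfloor$ observations by (2), with $\psi_t=\psi^\circ_t$, $h_t=\psi^\circ_{t-1}$ and $\hat U=\hat M=I$.
- **Instruments.** Tabulate $\hat z_x$ by evaluating (3) at $\tilde W$, conditioning only on the last $L=\lceil\log\log N\rceil$ symbols of $\eta$ and keeping only words of length at most $L$.
- **Linear solve.** Using the remaining data, find $\hat W\in\mathcal W$ from the $p$ linear equations
$$\sum_t\sum_x\hat z_x(o_{<t})\big(1\{o_t=x\}\psi^\circ_{t+1}-\hat W_x\psi^\circ_t\big)=0.$$

If a step is undefined, the output is arbitrary. For fixed $n$ and $d$, the procedure takes $O(N)$ arithmetic operations.

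**Theorem 4.** *For every HMM with positive $T$ and $O$ of rank $d$, $\sqrt N(\hat W-W)$ converges in law to $\mathcal N(0,\mathcal I^{-1})$. The same holds for any instruments that are computed from the pilot data and converge uniformly to (3) in probability, at any rate.*

## 5 Examples

### 5.1 A Knowledge Tracing Model

The first experiment of [2] uses an HMM with two states and two symbols. Here $p=4$ and the PSR model coincides locally with the HMM, so $V^*$ is the variance of ordinary maximum likelihood. The emission probabilities are the guess and slip rates.

Theorem 2 applies, on stationary data, to their Spec-HMM and to their Feat-HMM with any history length. For almost every parameter value, no change of features lets these methods match maximum likelihood on either rate. The estimator of Theorem 4 matches it on all four parameters.

### 5.2 A Model with One Rare Symbol

The proof of Theorem 2 does not give a large constant. The next result shows that the loss can be large even with two states and fast mixing.

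**Theorem 5.** *For all small $\varepsilon>0$ there are a positive HMM with two states and six symbols, and an estimand $\varphi$ that is linear in the probabilities of pairs of symbols, such that*
$$V^*(\varphi)=O(1),\qquad V(\varphi)\ge\frac1{100\,\varepsilon}\quad\text{for every two-stage estimator.}$$
*As $\varepsilon\to0$, the singular values of $T$ and $O$ stay bounded below, and the second eigenvalue of $T$ tends to $-1/2$.*

In this example the hidden state can be inferred from common weak evidence or from rare decisive evidence. Different rows of (1) need different evidence, and a shared instrument cannot serve both.

The loss also appears in prediction. The excess log-loss per symbol of a fitted model, multiplied by $N$, converges in law to a variable with mean $\frac12\mathrm{tr}(\mathcal I\,\Omega)$, where $\Omega$ is the asymptotic covariance of the fit. Since $\mathrm{tr}(\mathcal I\,\Omega)\ge V(\varphi)/V^*(\varphi)$, this mean is at least of order $1/\varepsilon$ for every two-stage estimator. For the estimator of Theorem 4 it is $p/2=10$.

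## 6 Conclusion

For HMMs, least-squares two-stage regression almost always loses information, and feature design cannot recover it. The loss comes from sharing one instrument across the equations. The moment condition itself is fully informative.

Our results are asymptotic. They leave open the case $n<d$, first stages such as logistic regression, and post-processing of (2) that exploits the extra constraints an HMM satisfies when $n>2$.

## A Spectral Algorithms as Two-Stage Estimators

For an HMM, [2] uses future features $\hat U^\top\psi_t$ and extended features $(1\{o_t=x\}\hat U^\top\psi_{t+1})_x$. Let $\hat\Sigma_h$ be the sample mean of $h_th_t^\top$. Least-squares S1 predicts these features by $\hat U^\top\hat\Sigma\hat\Sigma_h^{-1}h_t$ and $\hat U^\top\hat\Sigma_x\hat\Sigma_h^{-1}h_t$. Regressing the second prediction on the first gives (2) with $\hat M=\hat\Sigma_h^{-1}\hat\Sigma^\top\hat U$.

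Ridge regression in S1 replaces $\hat\Sigma_h^{-1}$ in $\hat M$ by $(\hat\Sigma_h+\lambda I)^{-1}\hat\Sigma_h(\hat\Sigma_h+\lambda I)^{-1}$. A ridge term of size $o(N^{-1/2})$ in the normalized S2 problem does not affect the limit law. The algorithm of [1] takes $\hat M=\hat\Sigma^\top\hat U$, and canonical correlation analysis takes the leading canonical directions. Only the column spaces of $\hat U$ and $\hat M$ affect an estimand.

## B Proofs

### B.1 Preliminaries

For a function $f$ of a sequence, write $f_t$ for its shift by $t$. For Hölder $f$ and $g$, define the long-run covariance
$$\langle f,g\rangle=\sum_{t\in\mathbb Z}\mathrm{Cov}(f_0,g_t),\qquad\|f\|^2=\langle f,f\rangle .$$
We identify functions whose difference has norm zero. In particular, constants and differences $f_1-f_0$ are null.

**Lemma B.1** ([14, Ch. 5], [15, Ch. 4]). *Let $P_\theta$ be stationary processes on a finite alphabet such that $\theta\mapsto\log P_\theta(o_0\mid o_{<0})$ is real-analytic into the Banach space of Hölder functions with a fixed rate $\rho$. For Hölder $f$ and $g$:*

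1. *Correlations decay exponentially, and $N^{-1/2}\sum_{t\le N}(f_t-\mathbb Ef)\to\mathcal N(0,\|f\|^2)$ in law.*
2. *$\mathbb E_\theta f$ and $\langle f,g\rangle_\theta$ are analytic in $\theta$, also when $f$ and $g$ vary analytically in Hölder norm.*
3. *$\partial_\theta\mathbb E_\theta f=\langle f,\partial_\theta\log P_\theta(o_0\mid o_{<0})\rangle$.*

Items 2 and 3 hold because the pressure is analytic and its first two derivatives are the mean and the long-run covariance. The lemma applies to the positive Markov chain $(s_t,o_t)$. By the next lemma it also applies to the family $P_{B'}$.

Let $\alpha_t$ and $\beta_t^\top$ be the limits as $L\to\infty$ of $B_{o_{t-1}}\cdots B_{o_{t-L}}1$ and $1^\top B_{o_{t+L}}\cdots B_{o_t}$, normalized to sum to one. Let $\ell_\Delta$ be the derivative of $\log P_B(o_0\mid o_{<0})$ in the direction $\Delta=(\Delta_x)_x$. The *tangent space* $\mathcal T$ consists of all $\ell_\Delta$, and $\Pi$ denotes orthogonal projection onto it.

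**Lemma B.2.** *Near any tuple of positive matrices, of any rank, $\alpha_0$ and $\beta_0$ are analytic in $B$ with values in a Hölder space. Up to a null function,*
$$\ell_\Delta=\sigma_\Delta:=\frac{\beta_1^\top\Delta_{o_0}\alpha_0}{\beta_1^\top B_{o_0}\alpha_0}.$$

*Proof.* The normalized maps $\alpha\mapsto B_x\alpha/1^\top B_x\alpha$ send the simplex into its interior and contract Hilbert's metric. So for some $m$, all $m$-fold compositions have derivative of norm at most $1/4$ on the simplex. For complex $B'$ near $B$, they therefore map a small complex neighbourhood of the simplex into itself, with derivative at most $1/2$.

Consequently the filters of depths $L$ and $L+1$ are holomorphic in $B'$ and differ by $O(2^{-L/m})$. Their differences are summable in Hölder norm for $\rho>2^{-1/m}$. The same argument applies to $\beta$, and Cauchy's estimates give exponential convergence of the derivatives.

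Now differentiate $\log P_B(o_{1:N})$ in two ways. The chain rule for probabilities gives $\sum_t\ell_{\Delta,t}+O(1)$. The product rule for matrices gives $\sum_t\sigma_{\Delta,t}+N\cdot\mathrm{const}+O(1)$. Both errors are uniform, so $\|\ell_\Delta-\sigma_\Delta\|=0$. ∎

**Lemma B.3.** *For each two-stage estimator and estimand there is a Hölder function $f$ of mean zero, the influence function, with*
$$\sqrt N\big(\varphi(\hat B)-\varphi(B)\big)=N^{-1/2}\sum_tf_t+o_P(1),\qquad\langle f,\ell_\Delta\rangle=d\varphi(\Delta)\ \text{ for all }\Delta.$$
*It is the same as for the estimator with $\hat U=U$ and $\hat M=M$.*

*Proof.* Let $B'$ be near $B$, scaled so that $\mu=1$. Given the past, the law of the future is linear in the filter state $q_t=\alpha_t/l^\top\alpha_t$. Hence for some matrix $\Psi$,
$$\mathbb E[\psi_t\mid o_{<t}]=\Psi q_t,\qquad\mathbb E[1\{o_t=x\}\psi_{t+1}\mid o_{<t}]=\Psi B'_xq_t .$$
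At the population moments $m(B')$, formula (2) therefore returns $(U^\top\Psi)B'_x(U^\top\Psi)^{-1}$.

Thus $\varphi(\hat B)=\Phi(\hat U,\hat M,\hat m)$, where $\hat m$ collects the sample moments, $\Phi$ is smooth, and $\Phi(U',M',m(B'))=\varphi(B')$ for all $(U',M')$ near $(U,M)$. Taylor expansion in $\hat m$ gives the first and last claims. Differentiating this identity in $B'$, with Lemma B.1(3), gives the second. ∎

We can now justify the coordinates of Sec. 2. For $B'$ near $B$ with $\mu=1$, put $S=\sum_x\psi^\circ(x)l^\top B'_x$. Then $1^\top S=l^\top$, so $SB'S^{-1}\in\mathcal W$. This map is smooth, is invariant under change of basis, and fixes the points of $\mathcal W$. Each $W'\in\mathcal W$ near $W$ has $\mu=1$ and $l=1$, and satisfies (1) under $P_{W'}$.

The coordinates of $W$ are therefore estimands. The pilot estimator satisfies Definition 1, since $\mathbb E[\psi^\circ_t\psi_{t-1}^{\circ\top}]=\Gamma T\,\mathrm{diag}(\pi)\Gamma^\top$ is invertible. Applying Lemma B.3 to it shows that no nonzero direction in $\mathcal W$ has a null score. Hence $\mathcal I=\langle\ell,\ell^\top\rangle$ is nonsingular and $\dim\mathcal T=p$.

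Lemma B.3 also shows that $f^*=\Pi f$ is the same for all two-stage estimators of $\varphi$, and that
$$\|f^*\|^2=V^*(\varphi),\qquad V(\varphi)=V^*(\varphi)+\|f-f^*\|^2.\tag{4}$$
From now on we replace $\psi$ and $h$ by the $d$-dimensional features $U^\top\psi$ and $M^\top h$. The matrices $\Psi=(\mathbb E[\psi_t\mid s_t=i])_i$ and $\Theta=(\mathbb E[h_t\mid s_t=i])_i$ are invertible, because $\mathbb E[\psi_th_t^\top]=\Psi\,\mathrm{diag}(\pi)\Theta^\top$.

### B.2 Proof of Main Theorem

Fix $x$ and $j$ such that $O(x\mid j)\neq O(x\mid i)$ for all $i\ne j$, and take $\varphi=O(x\mid j)$. Put $J_t=1\{s_t=j\}$ and $\chi(o)=1\{o=x\}-O(x\mid j)$. Define a statistic of the hidden path by
$$g_t=\big(J_{t-1}-T(j\mid j)\big)\,J_tJ_{t+1}\,\big(J_{t+2}-T(j\mid j)\big).$$
It has conditional mean zero given all variables at times $\le t+1$, and also given all variables at times $\ge t$. This has three consequences:

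- $\|g\|^2=\mathbb Eg_0^2\le1$.
- Every function of three consecutive observations is orthogonal to $g$.
- For a function $f$ of $o_1,\dots,o_4$, we have $\langle f,g\rangle=\mathbb E[fg_2]$.

**Lemma B.4 (Orthogonality for all features).** *The influence function of any two-stage estimator of $O(x\mid j)$ is*
$$f=\pi_j^{-1}H\,\chi(o_0)\,F,$$
*where $H$ and $F$ are the linear combinations of the coordinates of $h_0$ and of $\psi_1$ with $\mathbb E[H\mid s_0]=\mathbb E[F\mid s_0]=J_0$. Moreover $\langle f,g\rangle=0$.*

*Proof.* The estimate is a generalized eigenvalue of the pair $(\hat\Sigma_x,\sum_y\hat\Sigma_y)$. The population value of $\hat\Sigma_y$ is $\Psi T\,\mathrm{diag}(\pi_iO(y\mid i))_i\,\Theta^\top$. The relevant left and right eigenvectors are the $j$th row of $(\Psi T)^{-1}$ and the $j$th column of $\Theta^{-\top}$. First-order perturbation of a simple eigenvalue gives the formula for $f$.

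We show that $\mathbb E[f_0g_t]=0$ for each $t$.

- If $t\in\{-1,0\}$, then $g_t$ contains the factor $J_0$.
- If $t\ge1$, then $g_t$ involves only times $\ge0$. Conditioning on those times replaces $H$ by $J_0$.
- If $t\le-2$, then $g_t$ involves only times $\le0$. Conditioning on those times replaces $F$ by $J_0$.

In each case we obtain the mean of $J_0\chi(o_0)$ times a variable that does not involve $o_0$. This is zero, since $\mathbb E[\chi(o_0)\mid s_0=j]=0$. ∎

By (4) and the Cauchy–Schwarz inequality, every two-stage estimator satisfies
$$V(\varphi)-V^*(\varphi)\ \ge\ \langle f-f^*,g\rangle^2=\langle f^*,g\rangle^2.\tag{5}$$
The right side does not depend on the features. It remains to show that it is almost never zero.

Choose $e_1,\dots,e_d\in\mathbb R^{d-1}$ with $e_i\cdot e_{i'}=d\,1\{i=i'\}-1$. Under the uniform law they have mean $0$ and covariance $I$. Consider the HMM with
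$$T(i'\mid i)=\frac{1+\lambda\,e_i\cdot e_{i'}}d,\qquad \Pr(y_t=y\mid s_t=i)=\frac{1+\frac12e_i\cdot e_y}d\quad(1\le y\le d).$$
The observation is $o_t=y_t$ if $y_t<d$, and is uniform on $\{d,\dots,n\}$ if $y_t=d$. The chain is reversible and $\pi$ is uniform. For small $\lambda>0$, both $T$ and $O$ are positive of rank $d$, and $O(1\mid1)\ne O(1\mid i)$ for $i\ne1$.

**Lemma B.5 (A nonzero example).** *In this HMM, with $x=j=1$,*
$$\lim_{\lambda\downarrow0}\ \langle f^*,g\rangle=-\frac{(d+1)(d-1)^2(d^2+2)}{64\,d^6}.$$

*Proof.* Given a single observation $o$ with label $y$, the vector $e_s$ has mean and covariance
$$k(o)=\tfrac12e_y,\qquad Q(o)=\tfrac12\big(I+\tfrac12e_ye_y^\top\big).$$
Write $k_t=k(o_t)$ and $Q_t=Q(o_t)$, and put
$$a=\mathbb E[e_{s_{-1}}\mid o_{\le-1}],\qquad b=\mathbb E[e_{s_1}\mid o_{\ge1}],\qquad u=e_1\cdot a,\qquad v=e_1\cdot b.$$
These are analytic in $\lambda$ near $0$, by Lemma B.2. Bayes' rule gives, in Hölder norm,
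$$a=k_{-1}+\lambda Q_{-1}k_{-2}+O(\lambda^2),\qquad b=k_1+\lambda Q_1k_2+O(\lambda^2).\tag{6}$$

*Step 1: the tangent space.* We have $\alpha_0(i)\propto1+\lambda e_i\cdot a$ and $\beta_1(i)\propto1+e_i\cdot b$. Call $A(a,o,b)$ *bi-affine* if, for each $o$, it is affine in $a$ and affine in $b$. For $\lambda\neq0$, Lemma B.2 shows that $\mathcal T$ consists of the functions $A(a,o_0,b)/Z$ with $A$ bi-affine, where
$$Z=\sum_i\frac{1+e_i\cdot k_0}{d}(1+\lambda e_i\cdot a)(1+\lambda e_i\cdot b)=1+\lambda\,k_0\cdot(a+b)+O(\lambda^2).$$

At $\lambda=0$ the observations are independent. Let $\mathcal E$ be the space of centred functions of one symbol, and let $\mathcal K\subset\mathcal E$ be the span of the coordinates of $k$. Modulo null functions, the bi-affine functions span the orthogonal sum
$$\mathcal E\ \oplus\ (\mathcal K\otimes\mathcal E+\mathcal E\otimes\mathcal K)\ \oplus\ (\mathcal K\otimes\mathbb R^n\otimes\mathcal K).$$
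The summands involve one, two and three consecutive symbols, and on each of them $\|\cdot\|$ is the $L^2$ norm. The dimension is
$$(n-1)+\big[2(d-1)(n-1)-(d-1)^2\big]+n(d-1)^2=p.$$

Choose bi-affine $A^1,\dots,A^p$ that form a basis at $\lambda=0$. The Gram matrix of the functions $A^i/Z$ is analytic in $\lambda$ and invertible near $0$. Since $\dim\mathcal T=p$, they form a basis of $\mathcal T$ for small $\lambda>0$. Hence $\Pi$ extends analytically to $\lambda=0$.

*Step 2: an influence function that is almost a score.* By symmetry $\mathbb E[aa^\top]=\kappa I$, where $\kappa$ is analytic in $\lambda$ and $\kappa(0)=1/4$. Bayes' rule gives $\mathbb E[a\mid s_{-1}]=\kappa e_{s_{-1}}$, and so $\mathbb E[a\mid s_0]=\lambda\kappa e_{s_0}$. The same holds for $b$. For the features $h_0=(1,a)$ and $\psi_1=(1,b)$, Lemma B.4 therefore gives
$$f=\frac{\tilde f}{d\lambda^2\kappa^2},\qquad\tilde f=(\lambda\kappa+u)\,\chi(o_0)\,(\lambda\kappa+v).$$

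Now $\tilde f$ is bi-affine, so $\tilde f/Z\in\mathcal T$. Write $\tilde f-\tilde f/Z=\lambda R$. Then $R$ is analytic in $(\lambda,a,b)$, and at $\lambda=0$ it equals
$$R_0(a,o,b)=\chi(o)\,uv\;k(o)\cdot(a+b).$$
Put $D=\Pi R-R$, so that $\Pi\tilde f-\tilde f=\lambda D$. Since $\langle\tilde f,g\rangle=0$,
$$\langle f^*,g\rangle=\frac{\langle D,g\rangle}{d\lambda\kappa^2}.\tag{7}$$

By Step 1, $D$ is an analytic function of $(\lambda,a,b)$ for each $o_0$. Its value at $\lambda=0$ is $D_0=A-R_0$ for some bi-affine $A$. At $\lambda=0$, $D_0$ is orthogonal to $\mathcal K\otimes\mathbb R^n\otimes\mathcal K$, which means
$$\mathbb E\big[k_{-1}\,D_0(k_{-1},o,k_1)\,k_1^\top\big]=0\quad\text{for each symbol }o.\tag{8}$$

*Step 3: expansion.* Substitute (6) into $D$. Functions of $(o_{-1},o_0,o_1)$ are orthogonal to $g$ for every $\lambda$. Therefore $\langle D,g\rangle=\lambda(\tau+\tau')+O(\lambda^2)$, where
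$$\tau=\langle\nabla_aD_0\cdot Q_{-1}k_{-2},\,g\rangle,\qquad\tau'=\langle\nabla_bD_0\cdot Q_1k_2,\,g\rangle$$
are evaluated at $\lambda=0$. In the rest of the proof $\lambda=0$, $a=k_{-1}$ and $b=k_1$.

Only $g_{-1}$ contributes to $\tau$. We use $J_t-1/d=e_1\cdot e_{s_t}/d$ and $\mathbb E[k_tk_t^\top]=I/4$, and average over times $-2$ and $0$. This gives
$$\tau=\frac1{4d^4}\,\mathbb E\big[v\;e_1^\top Q_{-1}\nabla_a\bar D(a,b)\ \big|\ s_{-1}=1\big],\qquad\bar D=\sum_oO(o\mid1)D_0(\cdot,o,\cdot).$$
Next,
$$\sum_oO(o\mid1)\chi(o)k(o)=O(1\mid1)\big(\tfrac12e_1-\tfrac14e_1\big)=\omega e_1,\qquad\omega=\frac{d+1}{8d}.$$
So $\bar D$ is a bi-affine function minus $\omega(u^2v+uv^2)$.

The variable $u$ takes only the values $(d-1)/2$ and $-1/2$. On these values $u^2=mu+(d-1)/4$, with $m=(d-2)/2$, and the same holds for $v$. Condition (8) then forces the bilinear part of the bi-affine function to be $2m\omega\,uv$. Thus, as polynomials in $a$ and $b$,
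$$\bar D=\omega\big[(mu-u^2)v+u(mv-v^2)\big]+A'(a)+A''(b),$$
with $A'$ and $A''$ affine.

Apply $\nabla_a$, multiply by $v$, and average over $o_1$. We have $\mathbb Ev=0$ and $\mathbb Ev^2=(d-1)/4$, and $mv-v^2$ is constant on the support. Only the first term in the bracket survives, so
$$\tau=\frac{\omega(d-1)}{16d^4}\ \mathbb E\big[(m-2u)\,e_1^\top Q_{-1}e_1\ \big|\ s_{-1}=1\big].$$
There are two cases:

| label $y_{-1}$ | probability | $m-2u$ | $e_1^\top Q_{-1}e_1$ |
|---|---|---|---|
| $=1$ | $(d+1)/(2d)$ | $-d/2$ | $(d^2-1)/4$ |
| $\ne1$ | $(d-1)/(2d)$ | $d/2$ | $(2d-1)/4$ |

The expectation is $-(d-1)(d^2+2)/16$, and hence
$$\tau=-\frac{(d+1)(d-1)^2(d^2+2)}{2048\,d^5}.$$
Exchanging $a$ and $b$ in the same calculation gives $\tau'=\tau$. By (7), the limit is $32\tau/d$. ∎

**Proof of Theorem 2.** Take $x=j=1$, and fix an HMM from Lemma B.5 with $\langle f^*,g\rangle\ne0$. Choose fixed directions $\Delta^1,\dots,\Delta^p$ such that $\sigma=(\sigma_{\Delta^i})_i$ is a basis of $\mathcal T$ at this HMM. Let $\psi^\circ$ be the indicator vector of $\min(o,d)$. Let $f^\circ$ be the function in Lemma B.4 for the features $h_t=\psi^\circ_{t-1}$ and $\psi_t=\psi^\circ_t$. Its coefficients are rational in $(T,O)$.

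On the convex set of all positive stochastic pairs $(T,O)$, consider
$$\Lambda(T,O)=\langle f^\circ,\sigma^\top\rangle\,\langle\sigma,\sigma^\top\rangle^{-1}\langle\sigma,g\rangle .$$
By Lemmas B.1 and B.2, this is a ratio of real-analytic functions, and both are nonzero at the chosen HMM. A nonzero analytic function on a connected open set vanishes only on a null set. So $\Lambda$ is defined and nonzero almost everywhere.

Almost everywhere, too, $T$ and $O$ have rank $d$ and the numbers $O(1\mid i)$ are distinct. At such points $\sigma$ is a basis of $\mathcal T$, so $\Lambda=\langle f^*,g\rangle$, and (5) gives a gap of at least $\Lambda^2$. Relabelling states and symbols gives the same conclusion for each $(x,j)$. Take $c$ to be the smallest of these finitely many gaps. ∎

### B.3 Proof of Theorem 4

We first check that (3) converges. For $W'\in\mathcal W$ near $W$, the matrices $\Gamma^{-1}W'_x\Gamma$ are positive and their sum is stochastic. They describe a uniformly mixing chain that emits symbols on its transitions. The $i$th column of the $m$th term of $G(\eta)\Gamma$ is $\mathbb E[\ell(\eta,o_{1:m})\mid s_1=i]$.

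The score has stationary mean zero, and it is exponentially close to a function of the last $m/2$ symbols. So this term is $O(\rho^m)$ for some $\rho<1$. Changing or discarding the part of $\eta$ before its last $L$ symbols changes the term by $O(\rho^{L+m})$.

These bounds are uniform in $W'$. Hence $z$ is Hölder, is continuous in $W'$, and is the uniform limit of its truncations. The pilot is consistent, so $\delta_N=\sup_{x,\eta}|\hat z_x(\eta)-z_x(\eta)|\to0$ in probability.

Splitting off the first letter of $w$ in (3) gives $G(\eta)=\sum_xz_x(\eta)W_x$. Write $\epsilon_{t,x}=1\{o_t=x\}\psi^\circ_{t+1}-W_x\psi^\circ_t$ for the residual in (1). Since $1^\top\psi^\circ=1$,
$$\sum_xz_x(o_{<t})\,\epsilon_{t,x}=\ell(o_{<t},o_t)+G(o_{\le t})\psi^\circ_{t+1}-G(o_{<t})\psi^\circ_t.\tag{9}$$
The last two terms telescope, so the instrumented residual equals the score up to a null function.

The residual $\epsilon_{t,x}$ has conditional mean zero given $o_{<t}$, and it depends only on $o_t$ and $o_{t+1}$. Given the pilot data, the variables $\sum_x(\hat z_x-z_x)\epsilon_{t,x}$ are therefore centred and uncorrelated at lags of two or more. Their sum has conditional second moment $O(N\delta_N^2)$. With (9), this gives
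$$N^{-1/2}\sum_{t,x}\hat z_x\epsilon_{t,x}=N^{-1/2}\sum_t\ell(o_{<t},o_t)+o_P(1)\ \longrightarrow\ \mathcal N(0,\mathcal I).$$

Write $\hat W=W+\sum_i\hat\vartheta_i\Delta^i$, where $\Delta^i$ are now the coordinate directions of $\mathcal W$. The estimating equations become $\hat K\hat\vartheta=N^{-1}\sum_{t,x}\hat z_x\epsilon_{t,x}$. The $i$th column of $\hat K$ converges in probability to $K_i=\mathbb E\sum_xz_x\Delta^i_x\psi^\circ_0$.

Hold $z$ fixed and differentiate the identity
$$\mathbb E_{W'}\sum_xz_x\big(1\{o_0=x\}\psi^\circ_1-W'_x\psi^\circ_0\big)=0$$
at $W'=W$. Lemma B.1(3) and (9) give $K_i=\langle\ell,\ell_{\Delta^i}\rangle$, so $K=\mathcal I$. Therefore $\sqrt N\hat\vartheta\to\mathcal N(0,\mathcal I^{-1})$. ∎

### B.4 Proof of Theorem 5

**The model.** Let $T(1\mid1)=\varepsilon^2$ and $T(1\mid2)=1/2$, so that $\pi\to(1/3,2/3)$. An observation is a pair $(y_t,c_t)$, where $c_t$ is an independent fair sign and $y_t\in\{0,1,*\}$. The rare value $*$ has probability $\varepsilon$ in state 1 and $\varepsilon^3$ in state 2. Given $y_t\ne*$, the value $1$ has probability $2/3$ in state 1 and $1/3$ in state 2. The limits of $T$ and $O$ have rank two, and the second eigenvalue of $T$ is $\varepsilon^2-1/2$.

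Put $\nu_t=1\{y_t=*\}/\varepsilon$ and $\mu_i=\mathbb E[\nu_{-1}\mid s_0=i]$. Then $\mu_1\to0$ and $\mu_2\to1/2$. For a weight $w=w(y_0)$, define the estimand $\varphi_w=\mathbb E[\nu_{-1}c_0w]$. We take $\varphi=\varphi_{1+\nu_0}$.

**Influence functions.** In terms of operators, $\varphi_w=\mu^{-2}l^\top B^{(cw)}B^{(\nu)}r$, where $B^{(\zeta)}=\sum_o\zeta(o)B_o$. At the truth $B^{(cw)}=0$, so only the perturbation of this factor matters. In the basis of the features we have $l^\top=1^\top\Psi^{-1}$ and $r=\Psi\pi$. Formula (2) then gives $f=c_0\,w\,HF$, where
$$F=1^\top\Psi^{-1}\psi_1,\qquad H=h_0^\top\Theta^{-\top}(\mu_1,\mu_2)^\top .$$
Equivalently, $F$ and $H$ are the combinations of the features with $\mathbb E[F\mid s_1]=1$ and $\mathbb E[H\mid s_0=i]=\mu_i$.

**Upper bound on $V^*$.** We estimate $\varphi_1$ and $\varphi_{\nu_0}$ with different history features. For both, take $\psi_t=(1,1\{y_t=1\})$, so that $F=1$. These features and the ones below ignore the signs, so $\|f\|^2=\mathbb Ef^2$.

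- For $\varphi_1$, take $h_t=(1,1\{y_{t-1}=1\})$. The means of the second coordinate given $s_t=1$ and $s_t=2$ tend to $1/3$ and $1/2$. So $H$ is bounded and $\|f\|=O(1)$.
- For $\varphi_{\nu_0}$, take $h_t=(1,\nu_{t-1})$. Then $H=\nu_{-1}$ and $\|f\|^2=\varepsilon^{-4}\Pr(y_{-1}=y_0=*)\le2$.

By (4) and the triangle inequality for $\|f^*\|$, we get $V^*(\varphi)=O(1)$.

**Lower bound on $V$.** Take any features, with $w=1+\nu_0$. Let $\bar H$ and $\bar F$ be the averages of $H$ and $F$ over all the signs, and put $\bar f=c_0w\bar H\bar F$. Neither $H$ nor $F$ involves $c_0$. Hence $\mathbb E[f_0\bar f_t]=0$ for $t\ne0$, and $\langle f,\bar f\rangle=\|\bar f\|^2=\mathbb E\bar f^2$. It follows that $\|f\|^2\ge\mathbb E\bar f^2$.

Write $\mathbb E_i$ for expectation given $s_0=i$. Given $s_0$, the variables $\bar H$, $w$ and $\bar F$ are independent. Also $\mathbb E_i\bar F^2\ge1$, $\mathbb E_1w^2\ge1/\varepsilon$ and $w\ge1$. Therefore
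$$\|f\|^2\ \ge\ \varepsilon^{-1}\pi_1\mathbb E_1\bar H^2+\pi_2\mathbb E_2\bar H^2.\tag{10}$$

Suppose that $y_{-1}\ne*$. Before $y_{-1}$ is seen, the event $s_{-1}=2$ has conditional probability at least $1/2$. The likelihood ratio of state 2 to state 1 is at least $1/2$, so afterwards this probability is at least $1/3$. Thus $\Pr(s_0=1\mid y_{<0})\ge1/6$ on this event, and
$$\pi_2\,\mathbb E_2\big[\bar H^2\,1\{y_{-1}\ne*\}\big]\le6\,\pi_1\mathbb E_1\bar H^2 .$$
The complementary event has probability $\varepsilon\mu_2$ given $s_0=2$. Apply the Cauchy–Schwarz inequality on each of the two events, and then (10):
$$\mu_2=\mathbb E_2\bar H\le\sqrt{\varepsilon\mu_2\,\mathbb E_2\bar H^2}+\sqrt{6\pi_1\mathbb E_1\bar H^2/\pi_2}\ \le\ \big(\sqrt{\mu_2}+\sqrt6\big)\sqrt{\varepsilon/\pi_2}\ \|f\| .$$
Since $\mu_2\to1/2$ and $\pi_2\to2/3$, we conclude that $V(\varphi)=\|f\|^2\ge1/(100\varepsilon)$ for all small $\varepsilon$, uniformly over the features. ∎
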